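# The Rank Learned by Deep Matrix Factorization Can Follow Any Finite Pattern in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding layers to a matrix factorization is widely believed to strengthen the bias of gradient flow towards low rank. We fix a matrix sensing problem, send the initialization to zero, and ask how the learned rank can depend on the depth. We prove that every eventually constant sequence of ranks occurs, for a single problem with a rank-one ground truth and for all vanishing balanced positive definite initializations. In particular, the depths that recover the ground truth can form any finite or cofinite set. Under Gaussian initialization, and on an open set of problems, depth can select among rank-one solutions with the same freedom. The cause is that depth sets the speed of singular values relative to singular vectors. As depth tends to infinity, the same mechanism turns the first stage of training into a variable projection method.

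## 1 Introduction

When many models fit the training data, the optimizer decides which one is learned. Matrix sensing is a standard setting for studying this choice. One observes linear measurements of a low-rank matrix $W^*$ and fits them by gradient descent over a factorization $W=W_N\cdots W_1$, initialized near zero. Gunasekar et al. [9] conjectured that at depth $N=2$ this minimizes nuclear norm. The conjecture is now known to fail in general [14, 15].

Arora, Cohen, Hu and Luo [3] studied arbitrary depth. For a loss $\ell$, they showed that the singular values of $W$ obey
$$\dot\sigma_i=-N\,\sigma_i^{2-2/N}\,u_i^\top\nabla\ell(W)\,v_i ,\tag{1}$$
where $u_i,v_i$ are the singular vectors. From the exponent $2-2/N$ they inferred a low-rank bias that grows with $N$. In their experiments depths 3 and 4 outperformed depth 2 and could not be told apart. Later separations also favor depth, and place the dividing line between $N=2$ and $N\ge3$ [7, 16].

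One might therefore expect that an extra layer never raises the learned rank, or that all depths beyond 2 agree once the initialization is small enough. We test both expectations with the following question.

> *Fix a sensing problem and let the initialization vanish. Which functions of $N$ can the learned rank be?*

### 1.1 Paper overview

Section 2 shows that every eventually constant function is possible. Thus depth 2 may recover $W^*$ while all deeper models fail, and depth 17 may be the only one that succeeds.

Section 3 explains why. The effect comes from the constant $N$ in (1), which is set aside in [3] because it treats all singular values alike. This constant is absent from the equation for the singular vector of a rank-one matrix. We design measurements that record the resulting ratio of speeds and route each depth to a chosen saddle. Further measurements then raise the rank by a chosen amount. Section 4 discusses earlier work, and the appendices contain complete proofs.

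## 2 Does more depth mean lower rank?

As in Section 2 of [3], a *problem* consists of symmetric matrices $A_1,\dots,A_m\in\mathbb R^{d\times d}$ and labels $y_1,\dots,y_m$, with loss
$$\ell(W)=\tfrac12\sum\nolimits_i(\langle A_i,W\rangle-y_i)^2 .\tag{2}$$
We run gradient flow on $\phi(\theta)=\ell(W_N\cdots W_1)$, where $\theta=(W_1,\dots,W_N)$ and all factors are $d\times d$. The factors are *balanced* if $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for all $j$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The manifold of positive semidefinite (PSD) matrices of rank $r$ is denoted $\mathcal M_r$.

### 2.1 Every eventually constant sequence of ranks occurs

**Theorem 1.** *Let $(r_N)_{N\ge2}$ be an eventually constant sequence of positive integers. There are a problem with linearly independent measurements, a rank-one ground truth $W^*\succeq0$, and zero-loss matrices $\bar W_N\succeq0$, such that the following hold for every $N\ge2$.*

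1. *From every balanced initialization whose product $W(0)$ is positive definite and small enough, gradient flow at depth $N$ converges to zero loss. The limiting product tends to $\bar W_N$ as $W(0)\to0$.*
2. *The rank of $\bar W_N$ is $r_N$. When $r_N$ is the largest term of the sequence, $\bar W_N$ is a multiple of an orthogonal projection.*
3. *$W^*$ is the only symmetric rank-one matrix with zero loss, so $\bar W_N=W^*$ when $r_N=1$. When $r_N>1$, we have $|\bar W_N-W^*|\ge0.99\,|W^*|$.*

*Proof sketch (full proof in Appendix B.4).* Lemma 2 below sends depth $N$ to a rank-one matrix determined by $r_N$. We add weak measurements that make this matrix the first in a chain of $r_N-1$ saddles. By Lemma 3, each saddle has a single exit, along which the rank grows by one. ∎

Theorem 1 covers the initialization $W_j(0)=\alpha I$ used in [3], and it allows $W(0)$ to be arbitrarily ill-conditioned. The existence of the limits is part of the conclusion.

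**Corollary 1.** *Let $S\subseteq\{2,3,\dots\}$ be finite or cofinite, and let $r\ge2$. There is a problem on which, in the sense of Theorem 1, exactly the depths in $S$ recover the rank-one ground truth. Every other depth learns a matrix with $r$ equal nonzero singular values.*

*Proof.* Take $r_N=1$ on $S$ and $r_N=r$ elsewhere. ∎

Since the singular values are equal, the failure is also visible in effective rank, the quantity measured in [3].

### 2.2 Random initialization

An arbitrary dependence of the solution on depth persists without balancedness, and under perturbation of the data.

**Theorem 2.** *Let $(z_N)_{N\ge2}$ be an eventually constant sequence in $\mathbb R^n$, and let $\eta>0$. There is a nonempty open set of problems, each having zero-loss matrices $\bar W_N\in\mathcal M_1$ with the following properties.*

1. *$\bar W_N$ depends on $N$ only through $z_N$, and lies within $\eta$ of $ww^\top$, where $w=(1,0,\dots,0,z_N)$.*
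2. *For every $N\ge2$ and Lebesgue-almost every $\Theta$, gradient flow from $\alpha\Theta$ converges to zero loss for all small $\alpha>0$. The limiting product tends to $\bar W_N$ as $\alpha\to0$.*

*Proof sketch (full proof in Appendix B.5).* Almost every direction leaves the origin along the path controlled by Lemma 2. ∎

For example, take $z_N=1$ on $S$ and $z_N=-1$ elsewhere. Under vanishing Gaussian initialization, the depths inside and outside $S$ almost surely learn two nearly orthogonal matrices.

## 3 Dynamical analysis

Write $G=\nabla\ell(W)$ and $A=-\nabla\ell(0)$. Consider a balanced trajectory $W=\sigma uu^\top$ in $\mathcal M_1$, with $|u|=1$. In the time $d\tau=\sigma^{1-2/N}dt$, it satisfies (see Appendix A)
$$\sigma'=-N\sigma\,u^\top Gu=N\sigma\,(a(u)-\sigma q(u)),\qquad u'=-(I-uu^\top)Gu,\tag{3}$$
where $a(u)=u^\top Au$ and $q(u)=\sum_i(u^\top A_iu)^2$. The exponent in (1) has disappeared, and only the constant $N$ remains.

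Suppose the top eigenvalue of $A$ is simple and positive, with unit eigenvector $e$. Then $(\sigma,u)=(0,e)$ is a hyperbolic equilibrium of (3) with one unstable direction. We call the branch $\sigma>0$ of its unstable manifold the *principal path* at depth $N$.

### 3.1 Measurements can read the depth

If $a\approx q\approx1$, then $\sigma$ is close to the logistic curve $\sigma_N(\tau)=(1+e^{-N\tau})^{-1}$. We will arrange for two small coordinates of $u$, suitably rescaled, to follow
$$x'=-(1-\sigma_N)x+\kappa\sigma_N(1-x),\qquad p'=(1-\sigma_N)(x-p),\tag{4}$$
with $x,p\to0$ as $\tau\to-\infty$. Here $\kappa>0$ is the weight of a measurement. The coordinate $p$ tracks $x$ until $\sigma_N$ saturates, and then freezes at a value $p_\kappa(N)$. These values carry complete information about the depth.

**Lemma 1.** *With $\mathrm B$ denoting the Beta function,*
$$p_\kappa(N)=\frac1N\sum_{j\ge1}\mathrm B\Big(j,1+\frac1N\Big)\frac{\kappa}{\kappa+jN}.$$
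*The sequences $(p_\kappa(N))_{N\ge2}$, $\kappa>0$, span a dense subspace of the sequences tending to zero, in the supremum norm.*

*Proof sketch (full proof in Appendix B.1).* As a function of $\kappa$, the expression has a pole at $-N$ that no larger depth shares. ∎

**Lemma 2.** *Let $K\ge1$, let $\chi:\{2,3,\dots\}\to\{0,\dots,K\}$ be eventually constant, and let $z^0,\dots,z^K\in\mathbb R^n$. There is $J$ such that, for every small $\varepsilon>0$, some problem with $d$ measurements on $\mathbb R^d=\mathbb R\oplus\mathbb R^{2J}\oplus\mathbb R^n$ has the following properties. Denote its loss by $\ell^\circ$.*

1. *It has zero-loss matrices $Y_k=w^k(w^k)^\top$, where $w^k\to(1,0,z^k)$ as $\varepsilon\to0$. The last block of $w^k$ is a multiple of $z^k$. The map $w\mapsto(w^\top A_iw)_i$ has invertible derivative at $w^k$.*
2. *Each $Y_k$ has a neighborhood $\Omega_k$ in $\mathcal M_1$ such that the following holds for every loss $\ell$ of the form (2) whose coefficients, as a polynomial in $W$, are close enough to those of $\ell^\circ$. The restriction $\ell|_{\mathcal M_1}$ has exactly one critical point in each $\Omega_k$, and for every $N\ge2$ the principal path converges to the one in $\Omega_{\chi(N)}$.*

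*Proof sketch (full proof in Appendix B.2).* We embed $J$ copies of (4). By Lemma 1, affine combinations of their frozen values approximate the indicators of the classes $\chi^{-1}(k)$. Weak double wells round these combinations to 0 or 1. All estimates are uniform in $N$. ∎

### 3.2 Saddles with a single exit

Call $\bar W\in\mathcal M_r$ a *simple saddle* if $B=-\nabla\ell(\bar W)$ satisfies:

- **(S1)** $B\bar W=0$ and $\operatorname{tr}B>0$. On $\ker\bar W$, one eigenvalue of $B$ is positive and all the others are negative.
- **(S2)** $\bar W$ is a nondegenerate local minimum of $\ell|_{\mathcal M_r}$. This is vacuous when $r=0$.

**Lemma 3.** *Let $\bar W$ be a simple saddle of rank $r$, and let $N\ge2$. Exactly one nonconstant PSD orbit $\Gamma$ of the balanced flow tends to $\bar W$ as $t\to-\infty$, and it has rank $r+1$. Moreover, $\bar W$ has a neighborhood $\mathcal U$ in the PSD cone, containing no other equilibrium, such that:*

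1. *every positive definite trajectory leaves $\mathcal U$;*
2. *PSD trajectories that leave $\mathcal U$, and whose initial points tend to $\bar W$, pass within $o(1)$ of each point of $\Gamma$.*

*Proof sketch (full proof in Appendix B.3).* The trace condition forces escape through (1). An energy estimate shows that only one new eigenvalue can emerge. Uniqueness then follows from a center manifold reduction. ∎

### 3.3 Large depth

Our theorems concern eventually constant sequences. For the first stage of training, the next result explains why some restriction of this kind is to be expected.

Where $a(u)>0$, put $\sigma_*(u)=a(u)/q(u)$ and $\mathcal F(u)=\min_\sigma\ell(\sigma uu^\top)=\ell(\sigma_*uu^\top)$. Let $u_\infty$ solve
$$u'=-(I-uu^\top)\nabla\ell\big(\sigma_*(u)uu^\top\big)u,\qquad u(0)=e.\tag{5}$$
Up to a change of time, this is gradient flow for $\mathcal F$ on the sphere, started at the spectral estimate. It is a variable projection method [8], namely a symmetric rank-one analogue of OptSpace [11] without trimming or regularization.

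**Proposition 1.** *Assume the top eigenvalue of $A$ is simple and positive. If $u_\infty$ exists on $[0,T]$, then the direction of the principal path is $u_\infty+O(1/N)$ on $[0,T]$, after a shift of time. If $u_\infty$ converges to a nondegenerate local minimum $\bar u$ of $\mathcal F$ with $a(\bar u)>0$, then for all large $N$ the principal path converges to $\sigma_*(\bar u)\bar u\bar u^\top$.*

*Proof sketch (full proof in Appendix B.6).* In (3), $1/\sigma$ relaxes to $1/\sigma_*$ at a rate proportional to $N$. ∎

## 4 Related work

The closest results compare limits across depths for special measurements. With commuting measurements and identity initialization, all depths minimize nuclear norm [3, 9]. For diagonal networks, Wind, Antun and Hansen [19] showed that depth determines which $\ell_1$ minimizer is selected. The selected minimizers all have the same support, so the analogue of rank does not vary with depth. For block-diagonal observations and a family of initializations, Shin and Yun [16] proved that depth 2 keeps high rank while every depth $N\ge3$ tends to rank one. Depth also sharpens incremental learning [5, 7]. We know of no earlier proof that the limiting rank can increase with depth, let alone follow a prescribed sequence.

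The picture of training as a chain of saddles of increasing rank is due to Li, Luo and Lyu [14] and Jacot et al. [10]. In [14], a unique escaping trajectory is obtained at depth 2 under alignment conditions, and the early phase is treated at larger depths. Lemma 3 follows that picture. Its signature condition removes the need for alignment, at every depth. Our proof of Theorem 2 uses the known idea of approximating early training by a homogeneous flow [10, 12, 14].

Cohen, Menon and Veraszto [6] derived an infinite-depth limit on full-rank matrices. Proposition 1 concerns rank one, where the limit has two time scales, and is proved by a standard singular perturbation argument.

## 5 Conclusion

At vanishing initialization, the ranks learned at finitely many depths place no constraint on one another. A theorem asserting that depth lowers the limiting rank must therefore use properties of the measurements.

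Our problems are ill-conditioned worst cases, and we give no bound on their dimension. They do not contradict the experiments of [3], which use random measurements. We control ranks only for balanced positive definite initializations, since Theorem 2 selects among solutions of rank one. We also leave open whether the same freedom exists in matrix completion, and whether the rank can fail to be eventually constant.

## Appendix A. Useful lemmas

The letters $c,C$ denote positive constants that may change between occurrences.

**Lemma 4** ([2, 3, 4]). *Gradient flow conserves $W_{j+1}^\top W_{j+1}-W_jW_j^\top$. Balanced factors have the form $W_j=O_jSO_{j-1}^\top$, with $O_j$ orthogonal and $S\succeq0$ diagonal. Along a balanced trajectory, (1) holds and the rank is constant. On matrices of that rank, the product follows gradient flow of $\ell$ for a Riemannian metric.*

We record some consequences. Balanced factorizations of a given matrix differ by orthogonal changes of the hidden bases, and these commute with the flow. Hence $W(0)$ determines $W(t)$, continuously. The loss (2) is invariant under transposition, so symmetry is preserved. Since the rank is constant, positive semidefiniteness is preserved too.

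On a PSD trajectory, the matrix $X=W^{2/N}=W_NW_N^\top$ satisfies
$$\dot X=-(WG+GW),\tag{6}$$
because $\dot W_NW_N^\top=-GW^\top$. Substituting $X=\sigma^{2/N}uu^\top$ gives (3).

Let $H$ be a primitive of $-1/(N\sigma^{2-2/N})$ on $(0,\infty)$. It is decreasing, and (1) becomes
$$\tfrac{d}{dt}H(\sigma_i)=u_i^\top Gv_i.\tag{7}$$

**Lemma 5** (Łojasiewicz; see [1]). *Bounded trajectories of an analytic gradient flow converge. If $\phi(\bar\theta)=0$, then trajectories starting close enough to $\bar\theta$ converge to zeros of $\phi$, and their limits tend to $\bar\theta$ as their initial points do.*

**Lemma 6** ([13, 17, 18]).

1. *Near a hyperbolic equilibrium, the orbits that stay close for all $t\le0$ form a manifold tangent to the unstable subspace.*
2. *Suppose the linearization of a smooth vector field at an equilibrium has no eigenvalue with positive real part. For every finite order of smoothness, there is a locally invariant manifold of that order, tangent to the center subspace, that contains all orbits staying close for $t\le0$.*
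3. *On a compact manifold, almost no trajectory of smooth gradient ascent converges to a critical point whose Hessian has a positive eigenvalue.*

## Appendix B. Deferred proofs

### B.1 Proof of Lemma 1

Put $\gamma=1/N$ and $s=-\log(1-\sigma_N)$, so that $s'=N\sigma_N$ and $(\sigma_N^\gamma)'=(1-\sigma_N)\sigma_N^\gamma$. For $\xi=\sigma_N^\gamma x$, system (4) becomes
$$\frac{d\xi}{ds}=\kappa\gamma\big((1-e^{-s})^\gamma-\xi\big),\qquad \frac{d(\sigma_N^\gamma p)}{ds}=\frac{\gamma\,\xi}{e^s-1},$$
with zero values at $s=0$. Taking the Laplace transform of the first equation gives
$$\int_0^\infty e^{-js}\xi\,ds=\frac{\kappa\gamma}{\kappa\gamma+j}\,\mathrm B(j,1+\gamma).$$
Expanding $(e^s-1)^{-1}=\sum_{j\ge1}e^{-js}$ in the second equation yields the stated formula. Since $\mathrm B(j,1+\gamma)\le1/j$, we have $p_\kappa(N)=O(N^{-2})$.

For density, the Hahn–Banach theorem reduces the claim to showing that a summable sequence $\mu$ with $\sum_N\mu_Np_\kappa(N)=0$ for all $\kappa>0$ is zero. The series
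$$\sum_{N\ge2}\sum_{j\ge1}\frac{\mu_N\,\mathrm B(j,1+1/N)}{N(\kappa+jN)}$$
converges locally uniformly away from the negative integers and defines a meromorphic function. It vanishes for $\kappa>0$, hence identically. If $N_0$ were the least index with $\mu_{N_0}\ne0$, its residue at $-N_0$ would be $\mu_{N_0}\mathrm B(1,1+1/N_0)/N_0\ne0$. ∎

For later use, note that the solution of (4) stays in $[0,1]^2$. Thus $|p'|\le e^{-N\tau}$, and $|p(\tau)-p_\kappa(N)|\le e^{-2\tau}$ for $\tau\ge0$.

### B.2 Proof of Lemma 2

Constants in this proof do not depend on $N$ or $\varepsilon$.

**The problem.** Let $\mathbf 1_0=0$, and let $\mathbf 1_1,\dots,\mathbf 1_K$ be the standard basis of $\mathbb R^K$. By Lemma 1 there are $\kappa_1,\dots,\kappa_J>0$ and an affine map $b:\mathbb R^J\to\mathbb R^K$ with
$$\sup_N|b(p^N)-\mathbf 1_{\chi(N)}|<\tfrac1{10},\qquad p^N=(p_{\kappa_j}(N))_{j\le J}.$$
After enlarging $J$ and perturbing $b$, we may assume $b$ is onto. Complete it to an affine bijection $(b,b^\perp)$ of $\mathbb R^J$. Let $Z$ be the affine map with $Z(\mathbf 1_k)=z^k$.

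Write $w=(w_0,w_x,w_p,w_z)\in\mathbb R\times\mathbb R^J\times\mathbb R^J\times\mathbb R^n$. The first measurement $A_0$ has label 1 and quadratic form
$$w_0^2+2\varepsilon\big(\langle w_x,w_p\rangle-|w_x|^2-|w_p|^2\big).\tag{8}$$
Its eigenvalues are $1$, which is simple, together with $-\varepsilon$, $-3\varepsilon$ and $0$.

For $w_0\ne0$ put
$$\rho=w_0^2,\qquad \hat w=w/w_0=(1,\varepsilon x,\varepsilon^2p,z),\qquad \zeta=(x,p,z).$$
Polynomials in $\zeta$ of degree at most two correspond to symmetric matrices, as quadratic forms in $\hat w$. The matrix $A_0$ corresponds to
$$g_0=1+2\varepsilon^4\langle x,p\rangle-2\varepsilon^3|x|^2-2\varepsilon^5|p|^2.$$
The other $d-1$ measurements have label 0 and correspond to the components of
$$g=\sqrt2\,\Big(\big(\varepsilon\sqrt{\kappa_j}(x_j-1)\big)_j,\ \big(\varepsilon^{5/2}b_k(1-b_k)\big)_k,\ \varepsilon^3b^\perp,\ \varepsilon^3(z-Z(b))\Big),\tag{9}$$
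where $b$ and $b^\perp$ are evaluated at $p$. With $V=|g|^2/2$, we have
$$\ell^\circ(ww^\top)=\tfrac12(\rho g_0-1)^2+\rho^2V.$$

**Traps.** Let $\Omega=\{W\in\mathcal M_1:\ell^\circ(W)\le\varepsilon^5/20\}$. The form (8) is at most $w_0^2$, so on $\Omega$ we have $\rho\ge1-o(1)$ and $V\le\varepsilon^5/19$. Consequently
$$x_j=1+o(1),\qquad |b_k(1-b_k)|\le19^{-1/2}<\tfrac14,\qquad |p|+|z|=O(\varepsilon^{-1/2}).$$
It follows that $g_0=1+O(\varepsilon^3)$, $\nabla g_0=O(\varepsilon^3)$ and $\rho=1+o(1)$. Thus $\Omega$ is compact. It splits into $2^K$ compact pieces according to the signs of the numbers $b_k-\frac12$, which are bounded away from zero.

On $\Omega$, the derivative $Dg$ is triangular and invertible in the coordinates $(x,b,b^\perp,z)$, and $(Dg)^{-1}g=O(\varepsilon^{-1/2})$. Move $\zeta$ in the direction $(Dg)^{-1}g$ while adjusting $\rho$ to keep $\rho g_0$ fixed. The derivative of $\ell^\circ$ is $2\rho^2V(1+o(1))$. So a critical point in $\Omega$ has $g=0$, and varying $\rho$ then gives $\rho g_0=1$.

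Each piece therefore contains exactly one critical point. The map $(\rho,\zeta)\mapsto(\rho g_0,\rho g)$ has invertible derivative there, so this point is a nondegenerate zero of $\ell^\circ$. Let $Y_k$ be the zero with $b=\mathbf 1_k$, and let $\Omega_k$ be its piece. This proves part 1.

Now let $\ell$ be so close to $\ell^\circ$ that their coefficients differ by at most $\varepsilon^{10}$, each piece still contains exactly one critical point, and $\ell>\varepsilon^5/30$ on $\partial\Omega$. Since $\ell$ decreases along the flow, it suffices to find a time at which the principal path lies in $\Omega_{\chi(N)}$ with $\ell<\varepsilon^5/40$.

**Comparison with (4).** Put $\hat z=z/\varepsilon$. As $\tau\to-\infty$, the vector $(x,p,\hat z)$ tends to a limit of size $O(\varepsilon^8)$. Consider the maximal initial interval on which all its coordinates are less than 2 in absolute value.

On this interval $a,q=1+O(\varepsilon^2)$. In the time $N\tau$, the equation for $\sigma$ lies between two logistic equations with coefficients $1+O(\varepsilon^2)$. Comparing with their solutions, centered at the value $\frac12$, gives $\sigma=\sigma_N+O(\varepsilon^2)$ after a shift of time. Hence $\rho=\sigma_N+O(\varepsilon^2)$ and $R:=1-\rho g_0=1-\sigma_N+O(\varepsilon^2)$.

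Equation (3) gives $\hat w'=-G\hat w+(G\hat w)_0\hat w$. Up to errors $O(\varepsilon^{10})$,
$$-(G\hat w)_0=R-\tfrac\rho2\big(4V-\langle\zeta,\nabla V\rangle\big),\qquad -(G\hat w)_i=R(A_0\hat w)_i-\tfrac\rho2\,\frac{\partial V}{\partial\hat w_i}\quad(i\ne0).$$
Substituting (8) and (9), we obtain
$$\begin{aligned}
x_j'&=-(1-\sigma_N)x_j+\kappa_j\sigma_N(1-x_j)+O(\varepsilon),\\
p_j'&=(1-\sigma_N)(x_j-p_j)+O(\varepsilon),\\
\hat z'&=-(1-\sigma_N)\hat z+O(\varepsilon).
\end{aligned}$$
The first equation has damping at least $\min(1,\kappa_j)$, so $x_j$ is within $O(\varepsilon)$ of its counterpart in (4). The other two have damping at least $\frac12$ for $\tau\le0$, and nonnegative damping afterwards. So $\hat z$, and the deviation of $p$ from (4), are $O(\varepsilon(1+\max(\tau,0)))$.

The interval therefore extends beyond $T=\varepsilon^{-1/2}$. On $[T/2,T]$ we have $p=p^N+O(\sqrt\varepsilon)$ and $\rho=1+o(1)$.

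**Entering the trap.** Write $\ell^\circ=\ell_1+\ell_2$, where $\ell_1$ collects the first $J+1$ measurements. On $[T/2,T]$, the choice of $b$ gives $\ell_2\le\varepsilon^5/50$, and (9) gives $\nabla\ell_2(W)u=O(\varepsilon^3)$.

The matrices of the first $J+1$ measurements send $u$ to within $O(\varepsilon)$ of fixed nonzero multiples of distinct coordinate vectors. Hence $|\nabla\ell_1(W)u|^2\ge c\,\ell_1$. By (3) and $N\ge2$,
$$\ell'\le-2\sigma|Gu|^2\le-c\,(\ell-\varepsilon^5/50)+O(\varepsilon^6).$$
Integrating over $[T/2,T]$ gives $\ell<\varepsilon^5/40$ at time $T$. The value of $b$ at that time places the path in $\Omega_{\chi(N)}$. ∎

### B.3 Proof of Lemma 3

Let $\beta$ be the positive eigenvalue of $B$, with unit eigenvector $e$. Let $P$ be the orthogonal projection onto the negative eigenspaces of $B$. Let $\mathcal U$ be a small closed ball about $\bar W$, intersected with the PSD cone.

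**Escape.** For $W\succ0$ in $\mathcal U$, (7) gives $\frac d{dt}\operatorname{tr}H(W)=\operatorname{tr}G\le-c$. Since $H$ is bounded below on bounded subsets of $(0,\infty)$, the trajectory must leave $\mathcal U$. This proves part 1.

**Two estimates.** In $\mathcal U$, write $W=Y+D$, where $Y$ is the spectral part belonging to the $r$ largest eigenvalues. Put $\lambda=\|D\|$ and $\gamma=|Y-\bar W|$. Let $F$ be the vector field of the flow on $\mathcal M_r$.

Use an eigenbasis of $W$, with eigenvalues $\lambda_i$ in decreasing order, and set $x_i=\lambda_i^{2/N}$. By (6), the entries of $\frac d{dt}Y^{2/N}$ are
$$-(\lambda_i+\lambda_j)G_{ij}\quad(i,j\le r),\qquad -\frac{x_i}{x_i-x_j}(\lambda_i+\lambda_j)G_{ij}\quad(i\le r<j),$$
and zero for $i,j>r$. The field $F$ corresponds to the same formulas with $D=0$. We have $G=\nabla\ell(Y)+O(\lambda)$, and $B\bar W=0$ gives $G_{ij}=O(\gamma+\lambda)$ for $i\le r$. Therefore
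$$\dot Y=F(Y)+O(\lambda+\lambda^{2/N}\gamma).\tag{10}$$

By (S2) and Lemma 4, the linearization of $F$ at $\bar W$ has negative eigenvalues, and $d\ell(F)\le-c\gamma^2$. Together with (10), this gives the first inequality below:
$$\tfrac d{dt}\ell(Y)\le-c\gamma^2+C\lambda^2,\qquad -\tfrac d{dt}\ell(W)\ge|GW^{1-1/N}|^2\ge c\lambda^{2-2/N}.\tag{11}$$
For the second, we kept only the gradient of $\phi$ in $W_N$ and used that $B$ is invertible on $\ker\bar W$.

By (11), $\bar W$ is the only equilibrium in $\mathcal U$. Backward limit points of a bounded gradient trajectory are equilibria. So every orbit that stays in $\mathcal U$ for $t\le0$ tends to $\bar W$ as $t\to-\infty$.

**The rank of an emanating orbit.** Consider a nonconstant orbit of this kind. All limits in this step are taken as $t\to-\infty$. Since $\ell(Y)\ge\ell(\bar W)$, we have $0<\ell(\bar W)-\ell(W(t))\le C\lambda(t)$. Integrating (11) yields
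$$\int_{-\infty}^t\lambda^{2-2/N}\le C\lambda(t),\qquad \int_{-\infty}^t(\gamma^2+\lambda^2)\le C\int_{-\infty}^t\lambda^2=o(\lambda(t)).$$

Put $E=G+B=O(\gamma+\lambda)$ and $\psi=\operatorname{tr}(PX)$. By (6),
$$\dot\psi=2\operatorname{tr}(WBP)-2\operatorname{tr}(PWE)\le-c|W^{1/2}P|^2+C|W^{1/2}P|\,|E|\le C|E|^2.$$
Hence $\psi=o(\lambda)$, and in particular $\psi=o(\lambda^{2/N})$.

By the min–max principle, the $(r+2)$-th eigenvalue of $X$, if there is one, is at most $\psi$. So $\lambda$ is a simple eigenvalue of $W$ for very negative $t$. Its unit eigenvector $u$ satisfies $\lambda^{2/N}|Pu|^2\le\psi$ and $Yu=0$. We may thus choose its sign so that $u\to e$.

The eigenvectors of the smaller eigenvalues then approach the range of $P$, on which $G$ is positive definite. By (1), these eigenvalues are nonincreasing for very negative $t$. They also tend to zero as $t\to-\infty$, so they vanish. The orbit has rank $r+1$.

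**Uniqueness.** Write $W=Y+s^Nuu^\top$, and let $\Pi$ project onto the range of $Y$. Differentiating $Xu=s^2u$ and using (6) gives
$$\dot s=-s^{N-1}u^\top Gu,\qquad \dot u=-s^{N-2}(I-\Pi-uu^\top)Gu+(Y^{2/N}-s^2)^{-1}(Y+s^N)\Pi Gu,$$
where the inverse is taken on the range of $Y$. The identity $Y^{2/N}=X-s^2uu^\top$ determines $\dot Y$.

Let $\xi$ be analytic coordinates for $Y$ centered at $\bar W$, and let $v=Pu$. The equations are analytic in $(\xi,v,s)$ near zero, including across $s=0$. By (10) and $\Pi G=O(|\xi|+|s|^N)$, they have the form
$$\begin{aligned}
\dot\xi&=F(\xi)+O(|s|^N+s^2|\xi|),\\
\dot v&=s^{N-2}\big((B-\beta)v+O(|v|^2)\big)+O(|\xi|+|s|^N),\\
\dot s&=s^{N-1}\big(\beta+O(|\xi|+|v|+|s|)\big).
\end{aligned}$$

If $N=2$, the origin is hyperbolic. Its unstable manifold is a curve transverse to $s=0$, so there is exactly one emanating orbit with $s>0$.

If $N\ge3$, Lemma 6 places every emanating orbit on a center manifold $\xi=\Phi(v,s)$ of class $C^{N+2}$. This manifold contains the equilibria $(0,v,0)$, so $\Phi(v,0)=0$ and $\partial_v\Phi=O(|s|)$. Invariance gives
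$$\dot\xi=\partial_v\Phi\,\dot v+\partial_s\Phi\,\dot s=O(|s|^{N-1}+|s||\xi|).$$
Since $|F(\xi)|\ge c|\xi|$, it follows that $\Phi=O(|s|^{N-1})$.

The vector field on the center manifold is therefore $s^{N-2}$ times a $C^2$ field of the form
$$\Big((B-\beta)v+O(|v|^2+|s|),\ \ s\big(\beta+O(|v|+|s|)\big)\Big).$$
This field has the same orbits in $s>0$. It is hyperbolic at the origin, with an unstable curve transverse to $s=0$. Uniqueness follows as before.

**Following the exit.** Take trajectories as in part 2, which exist by part 1. Their first exit times from $\mathcal U$ tend to infinity, by continuous dependence. Shift these times to zero.

Balanced factors are bounded when their product is. So every subsequence has a further subsequence converging locally uniformly to a PSD trajectory that lies in $\mathcal U$ for $t\le0$ and meets the bounding sphere at $t=0$. By the preceding steps, this is the unique emanating orbit. This proves the existence of $\Gamma$ and part 2. ∎

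### B.4 Proof of Theorem 1

Set $\chi(N)=r_N-1$ and $K=\max(1,\max\chi)$. We choose the parameters in the order $\nu,L,\varepsilon,\mu,\eta,\delta,\delta'$. The parameter $L$ is large and the others are small.

**Vectors.** Let $n=\sum_{k=0}^K(k+1)$. Split an orthonormal basis of $\mathbb R^n$ into groups of sizes $1,\dots,K+1$. Rotate each group by a generic rotation within $\nu$ of the identity. This gives orthonormal groups $e^k_0,\dots,e^k_k$, with inner products across groups that are nonzero and $O(\nu)$.

Choose $L\ge1/\nu$ so that $L^2\langle e^K_j,e^k_0\rangle^2>3$ for all $j$ and all $k<K$. Apply Lemma 2 with $z^k=Le^k_0$ for $k<K$, and $z^K=e^K_0$. Regard the vectors $e^k_j$ as lying in the last block of $\mathbb R^d$.

Call $w^k,e^k_1,\dots,e^k_k$ the vectors of *class $k$*, and let $\mathcal V$ be the union of the classes. Each class is orthogonal. Inspecting the last blocks shows that the normalized vectors of $\mathcal V$ have Gram matrix at least $I/4$. If $f\in\mathcal V$ lies outside class $k$, then $0<|\langle e^k_j,f\rangle|\le C\nu|f|$, where $C$ depends only on $K$.

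**Adjusting the first measurement.** Choose $v\in\mathbb R^n$ with $\langle v,e^k_j\rangle=1$ for all $k$ and all $j\ge1$. In (8), replace $w_0^2$ by
$$(w_0+\mu\langle v,w_z\rangle)^2-\mu^2|w_z|^2 .$$
The new matrix $A_0$ has one positive eigenvalue, all its other eigenvalues are negative, and its trace is positive. Its quadratic form vanishes at each $e^k_j$ with $j\ge1$. So do the forms of the measurements (9), which have no term quadratic in $z$.

Rescale each $w^k$ by a factor $1+O(\mu)$ so that $\langle A_0,Y_k\rangle=1$ again. Then $Y_k$ remains in $\Omega_k$. All measurements introduced so far are satisfied on the affine space
$$\mathcal L=\Big\{\sum\nolimits_{f\in\mathcal V}t_f\,ff^\top:\ \sum\nolimits_kt_{w^k}=1\Big\}.$$

**Measurements that raise the rank.** Fix $k\ge1$, and write $e_j=e^k_j$ for $1\le j\le k$. Choose $h_k\in(0,3)$ smaller than $\langle e_j,w^{k'}\rangle^2$ for all these $j$ and all $k'\ne k$. Since $|w^K|^2$ is close to 2, the choice of $L$ allows $h_K=|w^K|^2$. Define
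$$y_j^k=h_k\big(1-\eta(k-j)\big),\qquad M^k_j=e_je_j^\top-\eta\sum_{l>j}e_le_l^\top-Q^k_j .$$

We choose $Q^k_j$ so that $f^\top M^k_jf$ has a prescribed value for each $f\in\mathcal V$ outside class $k$. That value is $y^k_j$ if $f$ is some $w^{k'}$, and 0 otherwise. This prescribes numbers $q_f=f^\top Q^k_jf$, and for small $\eta$ they satisfy $0<q_f\le C\nu^2|f|^2$. Take
$$Q^k_j=\sum_{f\notin\text{class }k}q_f\,f^*f^{*\top}+\eta\,\Pi_0,$$
where $(f^*)$ is the basis of $\operatorname{span}\mathcal V$ dual to $\mathcal V$, and $\Pi_0$ projects onto $\mathcal V^\perp$.

The matrix $Q^k_j$ annihilates class $k$ and is positive definite on its orthogonal complement. Since $|f^*|\le2/|f|$, its trace is at most $C\nu^2+\eta d$. Hence $\operatorname{tr}M^k_j>0$.

Let $\ell^\bullet$ be the loss of Lemma 2 with the adjusted first measurement. On symmetric matrices, our final loss is
$$\ell(W)=\ell^\bullet(W)+\frac\delta2\operatorname{dist}(W,\mathcal L)^2+\frac{\delta'}2\sum_{k=1}^K\sum_{j=1}^k\eta^{2j}\big(\langle M^k_j,W\rangle-y^k_j\big)^2 .$$
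It has the form (2) and vanishes at $W^*:=Y_0$. It is thus a PSD quadratic form in $W-W^*$. Diagonalizing this form expresses $\ell$ through linearly independent measurements.

**The saddles.** The origin is a simple saddle, because $-\nabla\ell(0)=A_0+O(\delta+\delta')$.

Fix $k$ and consider the matrices $W=Y_k+\sum_{j\le k}x_je_je_j^\top$ with $x_j\ge0$. They satisfy every measurement except possibly $M^k_1,\dots,M^k_k$, for which
$$\langle M^k_j,W\rangle=x_j-\eta\sum\nolimits_{l>j}x_l .$$
For $0\le i\le k$, let $W^{k,i}$ be the matrix with $x_j=0$ for $j>i$, and $x_j=y^k_j+\eta\sum_{l>j}x_l$ for $j\le i$. It has rank $i+1$ and satisfies $M^k_1,\dots,M^k_i$. In particular, $W^{k,0}=Y_k$, and
$$W^{k,k}=Y_k+h_k\sum\nolimits_{j=1}^ke_je_j^\top$$
has zero loss.

We claim that $\bar W=W^{k,i}$ is a simple saddle for $i<k$. At this point,
$$B=\delta'\sum\nolimits_{j>i}\eta^{2j}y^k_jM^k_j .$$
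This matrix annihilates the range of $\bar W$, has positive trace, and is negative definite on the orthogonal complement of class $k$. Each $e_l$ with $l>i$ is an eigenvector, with eigenvalue
$$\delta'\Big(\eta^{2l}y^k_l-\eta\sum\nolimits_{i<j<l}\eta^{2j}y^k_j\Big).$$
This is positive for $l=i+1$ and negative for $l>i+1$. So (S1) holds.

For (S2), let $P_\perp$ project onto $\ker\bar W$. The tangent vectors to $\mathcal M_{i+1}$ are the symmetric $\Delta$ with $P_\perp\Delta P_\perp=0$. The Hessian is the quadratic part of the loss, $\sum_l\langle A_l,\Delta\rangle^2$, minus the curvature term $2\operatorname{tr}(B\Delta\bar W^+\Delta)$. It is therefore at least
$$\delta\operatorname{dist}(\Delta,\mathcal L_0)^2+\delta'\sum\nolimits_j\eta^{2j}\langle M^k_j,\Delta\rangle^2-C\delta'|P_\perp\Delta|^2,\tag{12}$$
where $\mathcal L_0$ is the direction space of $\mathcal L$, and $C$ does not depend on $\delta$ or $\delta'$.

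Suppose a tangent vector $\Delta=\sum t_fff^\top$ lies in $\mathcal L_0$. The vectors $P_\perp f$, for $f\in\mathcal V$ outside the range of $\bar W$, are linearly independent, so their coefficients vanish. Then $\sum_{k'}t_{w^{k'}}=0$ forces $t_{w^k}=0$. Thus $\Delta=\sum_{j\le i}t_je_je_j^\top$, and $P_\perp\Delta=0$.

It follows that $|P_\perp\Delta|\le C\operatorname{dist}(\Delta,\mathcal L_0)$ on the whole tangent space. For $\delta'\ll\delta$, half of the first term in (12) absorbs the last term. What remains vanishes only if $\Delta=\sum_{j\le i}t_je_je_j^\top$ and $\langle M^k_j,\Delta\rangle=0$ for all $j$. This triangular system forces $\Delta=0$, which proves (S2).

**The connections.** Fix $N$ and let $k=\chi(N)$. The exit from the origin is the principal path. Since $\nabla\ell(Y_k)Y_k=0$, the critical point of $\ell|_{\mathcal M_1}$ in $\Omega_k$ is $Y_k$. By Lemma 2, the principal path converges to $Y_k=W^{k,0}$.

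For $i<k$, consider the orthant
$$\mathcal O=\Big\{Y_k+\sum\nolimits_{j\le i+1}x_je_je_j^\top:\ x_j>0\Big\}.$$
On $\mathcal O$, the gradient annihilates $w^k$ and has each $e_j$ as an eigenvector. So $\mathcal O$ is invariant, with $\dot x_j=-Nx_j^{2-2/N}\partial_j\ell$.

The loss on $\mathcal O$ is a strictly convex quadratic. Its minimizer $\bar x$ lies in $\mathcal O$ and corresponds to $W^{k,i+1}$. The nonnegative function
$$\sum_j\int_{\bar x_j}^{x_j}\frac{s-\bar x_j}{Ns^{2-2/N}}\,ds$$
has time derivative $-2(\ell(x)-\ell(\bar x))$. Thus $\ell(x)-\ell(\bar x)$ is integrable and nonincreasing, and every trajectory in $\mathcal O$ converges to $W^{k,i+1}$.

Apply part 2 of Lemma 3 to initial points in $\mathcal O$ that tend to $W^{k,i}$. It shows that the exit from $W^{k,i}$ lies in the closure of $\mathcal O$. The exit has rank $i+2$, so it lies in $\mathcal O$ and converges to $W^{k,i+1}$.

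**Conclusion.** Take any sequence of balanced initializations whose products are positive definite and tend to zero. The trajectories stay positive definite. By Lemma 3 and a diagonal argument, there are times at which they tend to $W^{k,0}$. Repeating the argument gives times at which they tend to $W^{k,1}$, and so on up to $W^{k,k}$.

The factors at these last times are bounded, and their limit points are zeros of $\phi$ with product $W^{k,k}$. Lemma 5 now gives part 1, with $\bar W_N=W^{k,k}$.

This matrix has rank $k+1=r_N$. When $k=K$, it is a multiple of a projection because $h_K=|w^K|^2$. If all $r_N$ equal 1, the projection claim is trivial. This proves part 2.

Every symmetric zero-loss matrix lies in $\mathcal L$. Since $\mathcal V$ is linearly independent, the only rank-one elements of $\mathcal L$ are $Y_0,\dots,Y_K$. For $k\ge1$, the matrix $Y_k$ violates the measurement $M^k_1$. So $W^*$ is unique.

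Finally, let $u=w^0/|w^0|$ and $k\ge1$. Then $u^\top W^{k,k}u\le C\nu^2|w^0|^2$, with $C$ depending only on $K$, whereas $u^\top W^*u=|W^*|=|w^0|^2$. The relative error is at least $1-C\nu^2\ge0.99$. This proves part 3. ∎

### B.5 Proof of Theorem 2

Apply Lemma 2 with $z^{\chi(N)}=z_N$, using one class for each value of the sequence. By part 1 of that lemma and the implicit function theorem, the zeros $Y_k$ persist under small perturbations of the measurements and labels. By part 2, the principal path at depth $N$ converges to the perturbed $Y_{\chi(N)}$, which we call $\bar W_N$. For small $\varepsilon$ this gives part 1 of the theorem.

By (8), the top eigenvalue $\beta$ of $A$ exceeds the absolute values of all the others. Let $e$ be its unit eigenvector. Fix $N$ and put $f(\theta)=\langle A,W_N\cdots W_1\rangle$, so that
$$-\nabla\phi=\nabla f+O(|\theta|^{2N-1}).$$
Let $\Sigma$ be the unit sphere of parameter space.

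**Critical points on the sphere.** Let $\theta$ be a critical point of $f|_\Sigma$ with $f(\theta)>0$ and negative semidefinite Hessian. Then $\nabla f=\lambda\theta$, with $\lambda=Nf>0$. The identity $W_{j+1}^\top\nabla_{j+1}f=\nabla_jf\,W_j^\top$ shows that $\theta$ is balanced.

Put $M=W_{N-1}\cdots W_2$, with $M=I$ if $N=2$. The quadratic form $2\langle A,\Delta_NM\Delta_1\rangle$ has top eigenvalue $\beta\|M\|$. It also has the eigenvector $(W_N,W_1)$, with eigenvalue $\lambda$. If $\beta\|M\|>\lambda$, a top eigenvector would be tangent to $\Sigma$ and would give a positive direction of the spherical Hessian $\nabla^2f-\lambda I$. Hence $\beta\|M\|\le\lambda$.

Write $W_j=O_jSO_{j-1}^\top$, and let $u_i,v_i$ be the columns of $O_N,O_0$. The equation $\nabla_Nf=\lambda W_N$ gives $S_{ii}^{N-2}Av_i=\lambda u_i$ whenever $S_{ii}>0$. Thus $|Av_i|\ge\lambda/\|M\|\ge\beta$, which forces $u_i=v_i=\pm e$. The product is therefore a positive multiple of $ee^\top$. All such balanced points of $\Sigma$ have the same value of $f$, so they are exactly the maximizers.

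**The homogeneous flow.** Consider $\dot\theta=\nabla f$. Along it $f$ is nondecreasing and $\frac d{dt}|\theta|^2=2Nf$. It preserves volume, since $f$ is affine in each coordinate.

Within any ball about the origin, the points whose forward orbits keep $f\le0$ form a forward invariant set of finite volume. By Poincaré recurrence, almost all of them are recurrent, and hence critical. Critical points form a null set. So almost every orbit reaches $f>0$, after which its norm tends to infinity.

The direction $\theta/|\theta|$ follows gradient ascent for $f|_\Sigma$ in the time $\int|\theta|^{N-2}dt$. This time diverges, because $\frac d{dt}\log|\theta|\le C|\theta|^{N-2}$. By Lemmas 5 and 6 and the previous step, the direction converges to a maximizer for almost every initial point $\Theta$. Fix such a $\Theta$.

**Leaving the origin.** Choose a regular value $c_0>0$ of $f|_\Sigma$ close to its maximum. Let $\mathcal C=\{\theta\ne0:f(\hat\theta)\ge c_0\}$, where $\hat\theta=\theta/|\theta|$. Under the true flow,
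$$\tfrac d{dt}f(\hat\theta)=|\theta|^{N-2}\big(|\nabla_\Sigma f|^2+O(|\theta|^N)\big),\qquad \tfrac d{dt}|\theta|=|\theta|^{N-1}\big(Nf(\hat\theta)+O(|\theta|^N)\big).$$
Thus, inside a small ball, $\mathcal C$ is forward invariant and $|\theta|$ grows in it at rate at least $c|\theta|^{N-1}$.

The rescaled trajectory $\theta(\alpha^{2-N}t)/\alpha$ converges to the homogeneous trajectory from $\Theta$ on compact time intervals. So the trajectory from $\alpha\Theta$ enters $\mathcal C$ at norm $O(\alpha)$, and later leaves the ball. Shift the exit time to zero. Along a subsequence of any sequence $\alpha\to0$, the trajectories converge locally uniformly. The limit is balanced by Lemma 4, lies in $\mathcal C$ for $t\le0$, and tends to zero as $t\to-\infty$.

For $t\le0$, the top singular pair of its product is close to $(e,e)$, and $G$ is close to $-A$. If another singular value $\sigma_i$ were positive, (7) would give $\frac d{dt}\big(H(\sigma_i)-H(\sigma_1)\big)\ge c$ for all $t\le0$. This is impossible, since the difference is nonnegative. So the product is $\sigma uv^\top$.

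Since $W_NW_N^\top=\sigma^{2/N}uu^\top$ and $W_1^\top W_1=\sigma^{2/N}vv^\top$, the derivation of (3) gives
$$\sigma'=-N\sigma u^\top Gv,\qquad u'=-(I-uu^\top)Gv,\qquad v'=-(I-vv^\top)Gu.$$
At $(0,e,e)$, the linearization has the eigenvalue $N\beta$ and the negative eigenvalues $-\beta\pm\beta_i$, where $\beta_i$ ranges over the other eigenvalues of $A$. If the cone and the ball are small enough, Lemma 6 places the limit on the branch $\sigma>0$ of the unstable curve. That branch is the principal path.

The original trajectories therefore come arbitrarily close to zeros of $\phi$ with product $\bar W_N$. Lemma 5 completes the proof. ∎

### B.6 Proof of Proposition 1

Let $\beta$ be the top eigenvalue of $A$, and fix a small $\sigma_0>0$. While $u$ is near $e$ and $\sigma\le\sigma_0$, we have $\sigma'\ge N\beta\sigma/2$. Also $u'=(I-uu^\top)Au+O(\sigma)$, and the first term does not increase $|u-e|$. Hence
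$$|u-e|\le C\int_{-\infty}^\tau\sigma\le C\sigma_0/N.$$
So the path reaches $\sigma=\sigma_0$ with $u=e+O(1/N)$. Call this time zero.

Work in a compact neighborhood of $u_\infty([0,T])$ on which $a\ge c$. There $q\ge a^2/|y|^2$ is also bounded below. The variable $s=1/\sigma$ satisfies
$$s'=-Na\,(s-q/a).$$
It stays in a compact subinterval of $(0,\infty)$ that does not depend on $N$. Thus $u'$ and $(q/a)'$ are bounded, and
$$|s-q/a|\le Ce^{-cN\tau}+C/N.$$
The right side has integral $O(1/N)$ over $[0,T]$. Comparing (3) with (5) by Grönwall's inequality gives $|u-u_\infty|=O(1/N)$. For large $N$, this also shows that $u$ stays in the chosen neighborhood.

For the last claim, $\sigma_*(\bar u)\bar u\bar u^\top$ is a nondegenerate local minimum of $\ell|_{\mathcal M_1}$. It therefore has a compact neighborhood that is a component of a sublevel set and contains no other critical point. Taking $T$ large and then $N$ large puts the principal path inside this neighborhood at time $T$. The path remains there and converges to the minimum. ∎
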